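# Markovian Score Climbing with Adam: Median Limits and Variance Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian score climbing (MSC) minimizes the inclusive Kullback-Leibler (KL) divergence with gradients taken from a Markov chain. The frequent rejections of its independent Metropolis-Hastings (IMH) type kernels have been put forward as a benefit, in work whose experiments use Adam. We prove lower bounds for this combination with mean-field Gaussian approximations.

For compactly supported posteriors with bounded density, constrained parameters and decaying learning rates, rare acceptances lead Adam to medians instead of moments. For product posteriors of this kind in dimension $d\to\infty$, with Adam's offset set to zero and a subexponential budget $N$, the limiting excess KL divergence is $(c_1+o(1))d$ with one chain and $(c_2+o(1))d/N^2$ with $N\to\infty$ parallel chains. Both constants are explicit.

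At subexponential times the failure is more severe. With one chain started from the approximation, small learning rates and any fixed upper cap on the scales, the average scale collapses in high dimension for **every** posterior and **every** rule for selecting among the proposals. It stays collapsed for exponentially many evaluations. On a class of product posteriors, we also prove collapse at polynomial times with up to $d^{\kappa}$ parallel chains, for any $\kappa<1/3$.

## 1 Introduction

In Bayesian inference, the posterior density $p$ of a latent variable $\mathbf z\in\mathbb R^d$ is usually known only up to a constant. Variational inference (VI) replaces it by a tractable density $q_\lambda$. Inclusive VI chooses $\lambda$ by minimizing

$$D_{\mathrm{KL}}(p\,\|\,q_\lambda)=\mathbb E_p\left[\log\frac{p(\mathbf z)}{q_\lambda(\mathbf z)}\right].\tag{1}$$

For a mean-field Gaussian family, the minimizer has the correct marginal means and variances. This is a main reason to prefer (1) to the exclusive KL divergence.

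Markovian score climbing (MSC; Naesseth et al., 2020; Ou & Song, 2020) estimates the gradient of (1) with a Markov chain that proposes from $q_\lambda$. Anonymous (n.d.) argues that the rejections of such a chain help by suppressing the conditional variance of the gradient, and recommends spending the budget on $N$ parallel chains. That analysis concerns plain stochastic gradient descent (SGD), but the experiments use Adam (Kingma & Ba, 2015).

We ask how far these benefits extend under Adam. A run of rejections shows Adam nearly the same gradient many times, and Adam then keeps only its sign. The Gaussian scale score has mean zero but a negative median, so the sign shrinks the variance. In high dimension, choosing among proposals is too weak to undo this.

**Contribution Summary** **(i)** For compactly supported posteriors with rare acceptances, we locate the limit points of MSC with Adam. For high-dimensional product posteriors this gives the leading error term, and examples where $N\gg\sqrt d$ parallel chains succeed while no subexponential budget for one chain does (**Section 3.1**). **(ii)** For one chain with capped scales and small learning rates, we prove high-dimensional variance collapse without assumptions on the posterior or the acceptance rule (**Section 3.2**). **(iii)** We give product posteriors on which polynomially many parallel chains also collapse (**Section 3.3**).

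## 2 Background and Motivation

### 2.1 Score Climbing with Independent Proposals

We take $q_\lambda=\mathcal N(m,\operatorname{diag}\sigma^2)$ with $\lambda=(m,\theta)$ and $\sigma_j=e^{\theta_j}$. The score $\nabla_\lambda\log q_\lambda(\mathbf z)$ has components

$$s^m_j=\frac{z_j-m_j}{\sigma_j^2},\qquad s^\theta_j=\frac{(z_j-m_j)^2}{\sigma_j^2}-1.\tag{2}$$

Iteration $t$ draws $N$ proposals of the form $m_{t-1}+\sigma_{t-1}\odot\xi$. Their *noises* $\xi$ are independent standard normal vectors, independent of the past $\mathcal F_{t-1}$. Put $w=p/q_{\lambda_{t-1}}$. Following Anonymous (n.d.), we distinguish three ways to form the gradient $g_t$ at $\lambda_{t-1}$.

**Single Mode** Conditional importance sampling (CIS) selects the new state from the old state and the $N$ proposals, with probabilities proportional to $w$. The gradient is the score of the selected state.

**Sequential Mode** One chain takes $N$ IMH steps, each accepting a proposal $\mathbf z'$ with probability $\min\{1,w(\mathbf z')/w(\mathbf z)\}$. The gradient averages the scores of the $N$ resulting states.

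**Parallel Mode** Each of $N$ chains takes one IMH step, and the gradient averages their scores.

### 2.2 Adam

Fix $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$, and an offset $0\le\epsilon\le10^{-3}$. This covers the default values. For a scalar sequence $x$, define

$$U_t(x)=\frac{\sum_{r=1}^t a_{t,r}x_r}{\|x\|_t+\epsilon},\qquad \|x\|_t^2=\sum_{r=1}^t b_{t,r}x_r^2,\tag{3}$$

$$a_{t,r}=\frac{(1-\beta_1)\beta_1^{t-r}}{1-\beta_1^t},\qquad b_{t,r}=\frac{(1-\beta_2)\beta_2^{t-r}}{1-\beta_2^t},$$

with $0/0=0$. In each coordinate, Adam computes $u_t=U_t(g)$ and sets $\lambda_t=\lambda_{t-1}+\gamma_tu_t$. The constraints in our theorems are satisfied by $\lambda_0$ and enforced by clipping each coordinate after the step. We write $\Gamma_t=\sum_{r\le t}\gamma_r$, and $\langle x\rangle=d^{-1}\sum_jx_j$ for an average over coordinates.

## 3 Limits of Score Climbing with Adam

### 3.1 Rejections Replace Moments by Medians

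Let $n=N$ in the parallel mode and $n=1$ in the other two. Fix a coordinate $j$, draw $Z_1,\dots,Z_n$ independently from the $j$th marginal of $p$, and put

$$\bar Z=\frac1n\sum_{i=1}^nZ_i,\qquad S(m)=\frac1n\sum_{i=1}^n(Z_i-m)^2 .$$

An interval $[x_-,x_+]$ *$\rho$-brackets* a random variable $X$ if $\mathbb P(X\le x_-)<\frac12-\rho$ and $\mathbb P(X\le x_+)>\frac12+\rho$.

**Theorem 1.** *Let $p$ be a bounded density supported in $[-R,R]^d$, with marginal densities at most $R$. Run any of the three modes from states with $p>0$, under the constraint $\Lambda=\{|m_j|\le R,\ R^{-1}\le\sigma_j\le R\text{ for all }j\}$. Use deterministic learning rates with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. For $\delta\in(0,\frac12)$ put*

$$A=N\sup_{\lambda\in\Lambda}\Big(\int\sqrt{p\,q_\lambda}\Big)^2,\qquad \rho=C\Big(A\log\frac1\delta+\sqrt{n\delta}+\frac\epsilon\delta\Big),$$

*where $C$ is a sufficiently large constant depending only on $R$ and $\beta_2$. Suppose that $I\subset[-R,R]$ $\rho$-brackets $\bar Z$, and that $J\subset[R^{-2},R^2]$ $\rho$-brackets $S(m)$ for every $m\in I$. Then almost surely all limit points of $(m_{t,j},\sigma_{t,j}^2)$ lie in $I\times J$.*

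*Proof.* See Appendix A.2.

Here $A$ bounds the stationary probability that an iteration accepts any proposal. The weights, and the scores of all visited states, are bounded in this setting. The bias therefore does not come from a lack of uniform ergodicity.

**Only parallel chains turn a subexponential budget into accuracy.** Let $\mathcal E(\lambda)=D_{\mathrm{KL}}(p\|q_\lambda)-\min_{\lambda'}D_{\mathrm{KL}}(p\|q_{\lambda'})$.

**Corollary 1.** *Let $p=p_1^{\otimes d}$, where $p_1$ is bounded, positive on a bounded interval and zero elsewhere. Suppose that $Z\sim p_1$ has mean $0$ and variance $1$. In Theorem 1 take $R$ fixed and large enough, $\epsilon=0$, $d\to\infty$ and $\log N=o(d)$. Almost surely, every limit point satisfies the following.*

*(a) In the single and sequential modes, $\mathcal E=(c_1+o(1))\,d$. With $\mu$ the median of $Z$ and $v$ the median of $(Z-\mu)^2$,*

$$c_1=\frac12\Big(\frac{1+\mu^2}{v}-1+\log v\Big).$$

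*(b) In the parallel mode with $N\to\infty$, $\mathcal E=(c_2+o(1))\,d/N^2$, where*

$$c_2=\frac{(\mathbb EZ^3)^2}{72}+\frac1{144}\left(\frac{\mathbb E(Z^2-1)^3}{\mathbb E(Z^2-1)^2}\right)^2 .$$

*Proof.* See Appendix A.2.

When $c_1,c_2>0$, no subexponential budget removes the error of one chain, while the error in (b) vanishes exactly when $N/\sqrt d\to\infty$.

### 3.2 One Chain Collapses on Every Posterior

Theorem 1 lets $t\to\infty$ first, so the chains have time to mix. We now consider subexponential times.

A *selection rule* chooses $\mathbf z_t$ from $\mathbf z_{t-1}$ and the $N$ new proposals, and the gradient is the score of $\mathbf z_t$. The rule may use the entire past, extra randomness and full knowledge of $p$. CIS and IMH, with any acceptance ratio, are examples.

**Theorem 2.** *Fix the Adam parameters, a cap $\bar\sigma\ge1$ and $\eta\in(0,1)$. There are $c,\gamma_0>0$ such that the following holds for all $d\ge1/c$. Take any posterior, any $N$, any selection rule with $\mathbf z_0\sim q_{\lambda_0}$, and any scalar learning rates $\gamma_t\in[0,\gamma_0]$, which may be chosen adaptively. Impose only the constraint $\sigma_j\le\bar\sigma$. Then, with probability at least $1-e^{-cd}$,*

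$$\langle\sigma_t\rangle\le\eta+\bar\sigma\,e^{-c(\Gamma_t-1)}\qquad\text{for all } t \text{ with } Nt\le e^{cd}.$$

*Proof.* See Appendix A.3.

The theorem applies even when $p=\mathcal N(0,I)=q_{\lambda_0}$. The algorithm then starts at the exact answer, and its average scale is below $2\eta$ once $\Gamma_t$ exceeds a constant. A smaller learning rate only postpones this, unless it is exponentially small.

**Why does the acceptance rule not matter?** Suppose the parameters barely move while a state is held. Then its scale score is close to $\xi_j^2-1$, where $\xi$ is its noise. Adam is biased downward for every pattern of repetitions of such scores.

**Proposition 1.** *Let $Y_1,Y_2,\dots$ be independent copies of $\xi^2-1$ with $\xi\sim\mathcal N(0,1)$. For $1\le M\le t$ and deterministic labels $k(r)$, put $y_r=Y_{k(r)}$ for $t-M<r\le t$, and $y_r=0$ otherwise. Then $\mathbb E\,U_t(y)\le-c_0$, where $c_0\in(0,1)$ depends only on the Adam parameters.*

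*Proof.* See Appendix A.1.

For SGD the corresponding expectation is zero. For Adam with $\epsilon=0$ and one state held throughout, it is $1-2\mathbb P(|\xi|<1)\approx-0.365$. A selection rule chooses only the pattern, and all $d$ coordinates share it. There are too few patterns to overcome concentration across coordinates. States held long enough for the parameters to move need a separate argument.

### 3.3 Collapse with Parallel Chains

**Theorem 3.** *Fix a density $p_1$ on $\mathbb R$ with Lipschitz logarithm, and constants $R>1$, $0\le\kappa<1/3$ and $B>0$. Let $p(\mathbf z)=\prod_j\ell^{-1}p_1(z_j/\ell)$ with $0<\ell\le d^{-1/6}$. Run the parallel mode with $N\le d^\kappa$ chains started independently from $q_{\lambda_0}$. Use $\epsilon=0$, a constant learning rate $\gamma\le\ell/d^2$, and the constraint $\ell/R\le\sigma_j\le\ell R$. There is $c>0$ such that, with probability $1-o(1)$ as $d\to\infty$,*

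$$\Big\langle\log^2\frac{\sigma_t}{\ell/R}\Big\rangle\le4(\log R)^2\,e^{-c\gamma t/\sqrt N}+o(1)\qquad\text{for all }t\le d^B.$$

*Proof.* See Appendix A.4.

The correct scales are a fixed multiple of $\ell$. Once $\gamma t\gg\sqrt N$, almost all learned scales are instead near the lower constraint $\ell/R$, however large $R$ is. We do not know whether the exponent $1/3$ is optimal.

## 4 Evaluations

We evaluate the formulas on examples. No simulations are involved.

**Limiting Error** Table 1 lists the limiting variances and errors from Corollary 1 and its proof, to leading order. The true variance is $1$. The last row gives the limits of the constants for a standardized truncated normal as the truncation is removed.

Table 1: Limits of MSC with Adam on product posteriors

| $p_1$ | $\sigma^2$, one chain | $\mathcal E$, one chain | $\sigma^2$, parallel | $\mathcal E$, parallel |
|---|---|---|---|---|
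| Uniform | $3/4$ | $0.0228\,d$ | $1-\frac{2}{21N}$ | $\frac{d}{441N^2}$ |
| Truncated normal | $0.455$ | $0.205\,d$ | $1-\frac{2}{3N}$ | $\frac{d}{9N^2}$ |

**Time to Collapse** Theorem 3 covers logistic, Laplace and Student-$t$ marginals. With $\ell=d^{-1/6}$ and $\gamma=d^{-13/6}$, its right-hand side is $o(1)$ from iteration $d^{5/2}$ up to any fixed polynomial time.

## 5 Related Works

**Inclusive VI with Markov Chains** Naesseth et al. (2020) and Ou & Song (2020) give asymptotic guarantees for stochastic approximation updates. The closest later analysis is by Kim et al. (2022). Under bounded weights and scores, they obtain non-asymptotic rates for SGD-type updates and argue that slower mixing can be worth a lower gradient variance. Their rates do not cover Adam. Theorem 1 shows that under Adam, rare acceptances affect the limit itself.

**Bias of Adam** It is known that Adam can converge to the wrong point (Reddi et al., 2018). For independent data, Dereich & Jentzen (2024) identify its limiting vector field and bound its bias by the inverse batch size. Balles & Hennig (2018) relate Adam to sign descent, which Karimireddy et al. (2019) show can fail under skewed noise. Andersen et al. (2026) observe a persistent bias in exclusive VI with windowed Adagrad. Our results add the exact bias induced by rejections, and a collapse that occurs because the samples come from the distribution being learned.

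**High-Dimensional Importance Sampling** Chatterjee & Diaconis (2018) relate the necessary sample size to the exponential of the KL divergence. Geffner & Domke (2021) observe that self-normalized gradients drift toward the exclusive KL solution in high dimension, and Daudel & Roueff (2024) prove related results for gradient estimators. Theorem 2 applies even when the inclusive and exclusive solutions coincide.

**Proof Ideas** Coupling with a frozen chain follows Roberts & Rosenthal (2007). The expansion of the median of a sum is classical (Hall, 1980). Proposition 1 uses a single-crossing argument of the kind in van Zwet (1979), and our union bounds are elementary forms of selection-bias bounds (Russo & Zou, 2016).

## 6 Conclusions

Under Adam, the rejections that lower the conditional variance of MSC also bias it. On the product posteriors of Corollary 1, parallel chains reduce the limiting error from $c_1d$ to $c_2d/N^2$. At earlier times, under the conditions of Theorems 2 and 3, the variances collapse.

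These results concern high dimension, small learning rates and the log-scale parameterization. Our constants deteriorate as $\beta_2\to1$, so the results do not contradict experiments at moderate dimension.

## References

M. Andersen, E. Bersson, and T. Broderick. The curious case of the default settings: Evaluating default performance of variational inference software. arXiv:2608.01403, 2026.

C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

Anonymous. Inclusive variational inference with independent Metropolis-Hastings. Manuscript, n.d.

L. Balles and P. Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. *ICML*, 2018.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

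J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters*, 4(6), 1986.

K. Daudel and F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

T. Geffner and J. Domke. Empirical evaluation of biased methods for alpha divergence minimization. arXiv:2105.06587, 2021.

P. Hall. On the limiting behaviour of the mode and median of a sum of independent random variables. *Annals of Probability*, 8(3), 1980.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

K. Kim, J. Oh, J. R. Gardner, A. B. Dieng, and H. Kim. Markov chain score ascent: A unifying framework of variational inference with Markovian gradients. *NeurIPS*, 2022.

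D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24(1), 1996.

C. Naesseth, F. Lindsten, and D. Blei. Markovian score climbing: Variational inference with KL(p||q). *NeurIPS*, 2020.

Z. Ou and Y. Song. Joint stochastic approximation and its application to learning discrete latent variable models. *UAI*, 2020.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability*, 44(2), 2007.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

W. R. van Zwet. Mean, median, mode II. *Statistica Neerlandica*, 33(1), 1979.

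## A Proofs

### A.1 Properties of Adam

Write $\beta=\beta_2$, $K=1/(1-\beta)$ and $h(x)=x/(|x|+\epsilon)$. A constant sequence with value $x$ has $U_t=h(x)$.

**Lemma 1.**

*(i) The terms with $r\le t-k$ in the numerator of (3) contribute at most $K\beta^{k/2}$ in absolute value to $U_t(x)$. In particular, $|U_t|\le K$.*

*(ii) If $\|y\|_t>0$, then $|U_t(x)-U_t(y)|\le2K\|x-y\|_t/\|y\|_t$.*

*(iii) Suppose all learning rates are at most $\gamma_0$. If a parameter has nonnegative gradients at iterations $t+1,\dots,t'$, it decreases by at most $K\gamma_0/(1-\sqrt\beta)$ between $t$ and $t'$. The same holds with signs reversed.*

*Proof.* We have $a_{t,r}\le\beta^{t-r}$ and $(1-\beta)\beta^{t-r}\le b_{t,r}\le\beta^{t-r}$. Hence $\sum_{r\le t-k}a_{t,r}^2/b_{t,r}\le K^2\beta^k$, and Cauchy-Schwarz gives (i). Part (ii) follows from the same bound and the identity

$$U_t(x)-U_t(y)=\frac{\sum_ra_{t,r}(x_r-y_r)+U_t(x)(\|y\|_t-\|x\|_t)}{\|y\|_t+\epsilon}.$$

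For (iii), part (i) gives $u_r\ge-K\beta^{(r-t)/2}$ for $t<r\le t'$, and clipping only shortens a step. ∎

*Proof of **Proposition 1**.* Let $f$ be the density of $Y=\xi^2-1$. It is strictly decreasing on $(-1,\infty)$ and zero to the left of $-1$. Thus $f(y)-f(-y)$ is negative for $0<y<1$ and positive for $y>1$.

For $b>0$ and $x\ge0$, the function $\omega(y)=1/(\sqrt{by^2+x}+\epsilon)$ is strictly decreasing for $y>0$. Since $\mathbb EY=0$,

$$\phi(b,x):=\mathbb E[Y\omega(|Y|)]=\int_0^\infty y\,\big(\omega(y)-\omega(1)\big)\big(f(y)-f(-y)\big)\,dy<0 .$$

By dominated convergence $\phi$ is continuous, so $\phi\le-c'<0$ on $[1-\beta,1]\times[0,4]$.

Let $\bar a_k$ and $\bar b_k$ be the total weights of the iterations with label $k$, and put $X_k=\sum_{l\ne k}\bar b_lY_l^2$. By independence,

$$\mathbb EU_t(y)=\sum_k\bar a_k\,\mathbb E\,\phi(\bar b_k,X_k),$$

where the sum is over the labels used and every term is nonpositive. For $k=k(t)$ we have $\bar a_k\ge1-\beta_1$ and $\bar b_k\ge1-\beta$. Also $\mathbb EX_k\le2$, so $\mathbb P(X_k\le4)\ge\frac12$. This term is therefore at most $-(1-\beta_1)c'/2$. ∎

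### A.2 The Median Limit

*Proof of **Theorem 1**.* Fix one of the parameters $m_j,\theta_j$. Let $F(\lambda)$ be the expected sign of its score averaged over $n$ independent posterior samples. In the two cases,

$$F=1-2\mathbb P(\bar Z\le m_j)\qquad\text{and}\qquad F=1-2\mathbb P(S(m_j)\le\sigma_j^2).$$

Both are continuous on $\Lambda$. We first show that for some $k$ and all large $t$,

$$\big|\mathbb E[u_t\mid\mathcal F_{t-k}]-F(\lambda_{t-k})\big|\le\rho.\tag{4}$$

All states lie in $[-R,R]^d$, so every gradient coordinate is bounded by a constant $G$ depending on $R$. Choose $M=O(\log(1/\delta))$ with $2G\beta^{M/2}\le\delta^2/2$.

The weights are bounded by some $w^*$, uniformly on $\Lambda$. For fixed $\lambda$, the total variation distance to $p$ after $l$ steps is then at most $(1-1/(2w^*))^l$ from any state. This holds for IMH (Mengersen & Tweedie, 1996) and for CIS (Andrieu et al., 2018). Choose $k$ so that $k-M$ iterations bring the joint law of all chains within $\delta$ of stationarity.

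From time $t-k$, run a second copy with the parameter frozen at $\lambda_{t-k}$. Over $k$ iterations the true parameter moves by $o(1)$ as $t\to\infty$. Moreover, $q_\lambda$ is continuous in total variation, and $\log q_\lambda$ is uniformly continuous on $\Lambda\times[-R,R]^d$. The copies can therefore be coupled to make identical proposals and decisions with conditional probability $1-o(1)$, uniformly in the past. At a cost of $\delta+o(1)$ in probability, we may treat the last $M$ iterations as stationary.

In every mode, a proposal is selected with probability at most $\min\{1,w(\mathbf z')/w(\mathbf z)\}\le\sqrt{w(\mathbf z')/w(\mathbf z)}$. At stationarity the last expression has mean $(\int\sqrt{pq_\lambda})^2$. So with probability at least $1-MA$, these $M$ iterations accept nothing.

Let $\hat g$ be the average score at $\lambda_{t-k}$ of the $n$ states held at time $t-M$. If nothing is accepted, the last $M$ gradients are $\hat g+o(1)$. Earlier iterations have total $b$-weight at most $\beta^M$, so $\|g-\hat g\|_t\le\delta^2$ for large $t$. If also $|\hat g|\ge\delta$, Lemma 1(ii) gives

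$$|u_t-\operatorname{sign}\hat g|\le2K\delta+\epsilon/\delta .$$

Given $Z_2,\dots,Z_n$, the event $|\hat g|<\delta$ confines $Z_1$ or $(Z_1-m_j)^2$ to an interval of length $O(n\delta)$. Its probability is thus $O(\sqrt{n\delta})$. Since $|u_t|\le K$, these estimates prove (4).

The series $\sum_t\gamma_t(u_t-\mathbb E[u_t\mid\mathcal F_{t-k}])$ converges almost surely, because its $k$ residue classes are $L^2$-bounded martingales.

Write $I=[m_-,m_+]$. When $m_{t-1,j}>m_+$ we have $F(\lambda_{t-1})<-2\rho$, so (4) gives $\mathbb E[u_t\mid\mathcal F_{t-k}]\le-\rho/2$ for large $t$. Clipping never raises the parameter while it stays above $m_+$. Since $\sum\gamma_t=\infty$, every late excursion above $m_+$ ends. Its height is at most one step plus the oscillation of the tail of the series, which tends to zero. Hence $\limsup m_{t,j}\le m_+$, and likewise $\liminf m_{t,j}\ge m_-$.

By continuity and compactness, $J$ also $\rho$-brackets $S(m)$ for all $m$ in a neighbourhood of $I$. The same excursion argument now applies to $\theta_j$. ∎

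*Proof of **Corollary 1**.* Since $p_1$ is not Gaussian, compactness gives $\sup\int\sqrt{p_1q}<1$ over the permitted one-dimensional Gaussians $q$. Hence $A\le e^{-cd}$ for large $d$. Taking $\delta=(Nd)^{-3}$ gives $\rho=o(N^{-1/2})$. Also

$$\mathcal E=\frac12\sum_j\Big(\frac{1+m_j^2}{\sigma_j^2}-1+\log\sigma_j^2\Big).\tag{5}$$

For $n=1$, the distribution functions of $Z$ and $(Z-\mu)^2$ are continuous and strictly increasing at their medians. The brackets can therefore shrink to $\mu$ and $v$, which proves (a).

For (b), let $X$ have a density, variance $s^2$, a finite third absolute moment and third central moment $\mu_3$. The Edgeworth expansion (Feller, 1971, XVI.4) gives, for the mean of $N$ copies and fixed $y$,

$$\mathbb P\Big(\bar X\le\mathbb EX+\frac yN\Big)=\frac12+\frac{y+\mu_3/(6s^2)}{s\sqrt{2\pi N}}+o(N^{-1/2}).\tag{6}$$

Applied to $Z$, this gives $m_j=-\mathbb EZ^3/(6N)+o(1/N)$ at every limit point.

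For $m=O(1/N)$ we have $S(m)=S(0)+o(1/N)$ unless $|\bar Z|>N^{-1/4}$. By Hoeffding's inequality, that event has probability $o(N^{-1/2})$. Applying (6) to $Z^2$ therefore gives

$$\sigma_j^2=1-\frac{\mathbb E(Z^2-1)^3}{6N\,\mathbb E(Z^2-1)^2}+o(1/N).$$

Each coordinate contributes $m_j^2/2+(\sigma_j^2-1)^2/4+o(N^{-2})$ to (5). ∎

### A.3 Collapse of One Chain

*Proof of **Theorem 2**.* Count $\mathbf z_0$ as an extra proposal of iteration 1, and let $\xi^{(r)}$ be the noise of $\mathbf z_r$. Put $V_t=\langle\sigma_t\rangle$ and $T=\lfloor e^{cd}/N\rfloor$. There are at most $2NT$ proposals up to time $T$.

A *sojourn* is a maximal run of iterations $t_0+1,\dots,t_*$ that use the same proposal. The *age* at time $t$ is $\Gamma_t-\Gamma_{t_0}$, and the *duration* is the age at $t_*$.

Constants $C$ depend only on $\beta$ and $\bar\sigma$. We choose small numbers in the order $\alpha$, $\nu$, $\gamma_0$, $c$. Set $\tau_0=\alpha^5$, and choose $M$ with $\beta^{M/4}\le\alpha^5$. We require $\nu\le\min\{\tau_0,1/64\}$, $M\gamma_0\le\tau_0$ and $e^{2K\gamma_0}\le\beta^{-1/4}$.

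**Step 1: deterministic bounds.** Fix a sojourn with state $\mathbf z$ and a coordinate, whose index we drop. Put $D_t=|z-m_t|$. For $t_0\le t\le t'\le t_*$,

$$D_{t'}\le D_t+C\gamma_0,\tag{7}$$

$$e^{-C\gamma_0}\min\{\sigma_t,\,D_{t'}-C\gamma_0\}\le\sigma_{t'}\le e^{C\gamma_0}\max\{\sigma_t,\,D_t+C\gamma_0\}.\tag{8}$$

For (7), apply Lemma 1(iii) from the last sign change of $z-m$, where $D\le K\gamma_0$, or from $t$ if there is none. For the upper bound in (8), apply it after the last index in $[t,t']$ with $\sigma\le D$, or from $t$ if there is none, and use (7). The lower bound is obtained in the same way from the last index with $\sigma\ge D$.

By (2) and (7), both gradients in coordinate $j$ satisfy $|g_r|\le C(1+(\xi_j^{(r)})^2)/\sigma_{r-1,j}^2$. Also $\sigma_{r-1,j}^{-2}\le\beta^{-(t-r)/4}\sigma_{t-1,j}^{-2}$ for $r\le t$. Define

$$Q_{t,j}=\sum_{r\le t}\beta^{(t-r)/4}\big(1+(\xi_j^{(r)})^2\big).$$

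Since $\|x\|_t\le\sum_r\beta^{(t-r)/2}|x_r|$, Adam's old memory obeys

$$\|g\,\mathbf 1_{\{r\le t-k\}}\|_t\le C\sigma_{t-1,j}^{-2}\,\beta^{k/4}\,Q_{t-k,j}.\tag{9}$$

We work on the event that every proposal satisfies

$$\langle\xi^2\rangle\le2,\qquad\langle\mathbf 1\{|\xi^2-1|<\alpha\}\rangle\le2\alpha.\tag{E1}$$

On this event, $\langle Q_t\rangle\le C$.

**Step 2: recently drawn states.** Call $t>M$ *fresh* if $\Gamma_t-\Gamma_{t_0}\le2\tau_0$, where $\mathbf z_{t-M+1}$ was proposed at iteration $t_0+1$. Put $y_{r,j}=(\xi_j^{(r)})^2-1$ for $t-M<r\le t$, and $y_{r,j}=0$ otherwise.

First fix $t$ and a deterministic list of $M$ proposals to play the roles of these states, with the earliest drawn at iteration $t_0+1$. Given $\mathcal F_{t_0}$, the variables $\sigma_{t_0,j}U_t(y_{\cdot,j})$ are independent and bounded by $K\bar\sigma$. By Proposition 1 and Hoeffding's inequality,

$$\langle\sigma_{t_0}U_t(y)\rangle\le-c_0V_{t_0}+\alpha\tag{E2}$$

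except with probability exponentially small in $d$. We require (E2) for all of the at most $T(2NT)^M$ choices. It then holds for the list that the rule actually selects.

Let $t$ be fresh. Call coordinate $j$ regular if

$$\sigma_{t-1,j}\ge\alpha,\qquad|y_{t,j}|\ge\alpha,\qquad\max\{Q_{t,j},Q_{t-M,j}\}\le1/\alpha.$$

Between $t_0$ and $t$, each parameter moves by at most $2K\tau_0$. For regular $j$ and $t-M<r\le t$, it follows that

$$|g^\theta_{r,j}-y_{r,j}|\le C(\tau_0/\alpha)\big(1+(\xi_j^{(r)})^2\big).$$

With (9), this gives $\|g^\theta-y\|_t\le C\alpha^{-3}(\tau_0+\beta^{M/4})\le C\alpha^2$. Since $\|y\|_t\ge\alpha\sqrt{1-\beta}$, Lemma 1(ii) yields $|u^\theta_{t,j}-U_t(y_{\cdot,j})|\le C\alpha$.

By (E1) and Markov's inequality, the irregular coordinates with $\sigma_{t-1,j}\ge\alpha$ form a fraction at most $C\alpha$. Those with $\sigma_{t-1,j}<\alpha$ contribute at most $C\alpha$ to the averages. Therefore $\langle\sigma_{t-1}u_t^\theta\rangle\le-c_0V_{t-1}+C\alpha$. As $\sigma_t\le\sigma_{t-1}e^{\gamma_tu^\theta_t}$, small $\alpha$ and $\gamma_0$ give

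$$V_t-\eta\le(1-c_0\gamma_t)(V_{t-1}-\eta)\qquad\text{for fresh }t.\tag{10}$$

**Step 3: long sojourns.** Fix a sojourn with noise $\xi$, and a coordinate with $Q_{t_0+1,j}\le1/\nu$. This excludes a fraction at most $C\nu$ of the coordinates. We drop $j$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\gamma_0\to0$ with $\nu$ fixed.

Let $t_1$ be the last time with age below $\nu$. Suppose that $t>t_1$ lies in the sojourn and $\sigma_{t-1}\ge\nu^2$. By (7), $D$ is bounded in terms of $\nu$. Hence, for $t_0<r\le t$,

$$|g_r-g_t|\le C_\nu\gamma_0(t-r)\beta^{-(t-r)/4}.$$

Earlier gradients are controlled by (9) with $k=t-t_0\ge\nu/\gamma_0$. Thus $\|g-g_t\|_t=o(1)$, and Lemma 1(ii) gives, for both parameters,

$$u_t=h(g_t)+o(1)\quad\text{whenever }|g_t|\text{ exceeds a fixed positive number.}\tag{11}$$

The condition $\sigma_{t-1}\ge\nu^2$ holds whenever $D_{t-1}\ge\nu/2$. This follows from (7), (8) and $\sigma_{t_0}\ge\sqrt\nu\,D_{t_0}$. We draw three consequences.

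*Downward speed.* If $t>t_1$ and $\sigma_{t-1}\ge\max\{\nu,D_{t-1}/0.99\}$, then $g_t^\theta\le-0.0199$. Since $\epsilon\le10^{-3}$, (11) gives $u_t^\theta\le-0.95$. By induction and (7), for $t_1\le t'\le t$,

$$\sigma_t\le\max\big\{\sigma_{t'}e^{-0.95(\Gamma_t-\Gamma_{t'})},\ \nu,\ D_{t'}/0.99\big\}+o(1).\tag{12}$$

*Very long sojourns.* After $t_1$, and while $D\ge\nu/2$, (11) moves $m$ toward $z$ at a speed bounded below in terms of $\nu$. So $D<\nu/2$ by an age bounded in terms of $\nu$. By (12), there is $\tau_1=\tau_1(\nu)>\tau_0$ such that $\sigma_t\le2\nu$ at every age at least $\tau_1$. Averaging over coordinates,

$$V_t\le C\nu\qquad\text{at ages }\tau\ge\tau_1.\tag{13}$$

*Upward speed.* Let $t_2\ge t_1$ be the first time with $D\le\max\{(1+\nu)\sigma,\nu/2\}$, if there is one. For $t_1<t\le t_2$ we have $g_t^\theta\ge2\nu$, so $u_t^\theta\le1+o(1)$. After $t_2$, (8) gives $\sigma_t\le\sigma_{t_2}+C\nu$. Using $\sigma_{t_1}\le e^{K\nu}\sigma_{t_0}$ and the cap, we obtain $\sigma_t\le\sigma_{t_0}e^\tau+C\nu$ at every age $\tau\le\tau_1$.

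Combine this with (12) for $t'=t_1$, where $D_{t_1}\le\sigma_{t_0}|\xi|+C\gamma_0$. At ages $\tau\in[\tau_0,\tau_1]$,

$$\sigma_t\le\sigma_{t_0}\psi_\tau(\xi)+C\nu,\qquad\psi_\tau(\xi)=\min\big\{e^\tau,\max\{e^{-0.95\tau},|\xi|/0.99\}\big\}.$$

For a standard normal $\xi$, Mills' inequality gives $\mathbb P(|\xi|>x)\le0.588/x^3$. Concavity gives $\mathbb P(|\xi|<x)\ge0.68x$ for $0\le x\le1$. Therefore

$$\begin{aligned}\mathbb E\psi_\tau&=1+\int_1^{e^\tau}\mathbb P(|\xi|>0.99x)\,dx-\int_{e^{-0.95\tau}}^1\mathbb P(|\xi|<0.99x)\,dx\\&\le1+0.304(1-e^{-2\tau})-0.336(1-e^{-1.9\tau})\\&\le1-0.01(1-e^{-2\tau}),\end{aligned}$$

where we used $1-e^{-1.9\tau}\ge0.95(1-e^{-2\tau})$.

Put $c_*=0.01(1-e^{-2\tau_0})$. We require, for every proposal drawn at an iteration $t_0+1\le T$, that

$$\langle\sigma_{t_0}\psi_\tau(\xi)\rangle\le(1-c_*)V_{t_0}+\nu\qquad\text{for all }\tau\in[\tau_0,\tau_1].\tag{E3}$$

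On this range $\psi_\tau$ is bounded and Lipschitz in $\tau$. Hoeffding's inequality on a finite grid shows that each proposal violates (E3) with probability exponentially small in $d$. Consequently

$$V_t\le(1-c_*)V_{t_0}+C\nu\qquad\text{at ages }\tau\in[\tau_0,\tau_1].\tag{14}$$

**Step 4: assembly.** The events (E1), (E2) and (E3) fail with total probability at most $C'(2NT)^{M+1}e^{-c'd}$, where $C'$ and $c'$ do not depend on $d$, $N$ or $c$. This is at most $e^{-cd}$ when $c$ is small and $d\ge1/c$.

Fix $t\le T$ and cut the last sojourn at $t$. Call a sojourn *long* if its duration is at least $\tau_0$. Form a block from each long sojourn and the next $M$ iterations, stopping early at $t$ or at the next long sojourn. Form an initial block from the first $M$ iterations in the same way. Every remaining iteration is fresh, and we make it a block by itself.

One iteration changes $V$ by at most $C\gamma_0$. Choose $\nu$, and then $\gamma_0$, so that $C\nu+CM\gamma_0\le c_*\eta$. By (13) and (14), a long block either ends with $V\le\eta$, or has duration at most $\tau_1+1$ and multiplies $(V-\eta)_+$ by at most $1-c_*$.

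Together with (10), this shows that every noninitial block of duration $\tau$ multiplies $(V-\eta)_+$ by at most $e^{-c\tau}$, provided $c\le\min\{c_0,c_*/(\tau_1+1)\}$. The initial block has duration at most $1$ and ends with $V\le\bar\sigma$. ∎

### A.4 Collapse of Parallel Chains

*Proof of **Theorem 3**.* Measure $\mathbf z$, $m$ and $\sigma$ in units of $\ell$. Since $\epsilon=0$, rescaling a gradient does not change $u_t$. The means now have learning rate $\gamma'=\gamma/\ell\le d^{-2}$, the log-scales have learning rate $\ell\gamma'$, and $\sigma_j\in[1/R,R]$.

The notation $\tilde O$ hides powers of $\log d$. An event is *overwhelming* if it fails with probability $d^{-\omega(1)}$. We intersect polynomially many such events and then argue pathwise. Fix $\kappa'\in(3\kappa/2,1/2)$ and set

$$\Delta=d^{-1/3},\qquad H=\lceil\Delta/\gamma'\rceil,\qquad W=\lfloor d^{\kappa'}\rfloor,\qquad M=\lceil\log^2d\rceil.$$

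Because $\kappa<1/3$, each of

$$\ell,\qquad\Delta\sqrt N,\qquad\sqrt{N/d},\qquad N/W\tag{15}$$

is smaller than $N^{-1/2}$ by a power of $d$.

Define the *level* of a point as its centered log-weight,

$$X_\lambda(\mathbf z)=\sum_j\Big[\log p_1(z_j)-G(m_j,\theta_j)+\frac{(z_j-m_j)^2}{2\sigma_j^2}-\frac12\Big],$$

where $G(m,\theta)=\mathbb E\log p_1(m+e^\theta\xi)$. The Lipschitz assumption and Gaussian integration by parts bound the first two derivatives of $G$.

For a new proposal, the summands are conditionally independent, centered and uniformly subexponential. Their variances are bounded below, since $x\mapsto\log p_1(m+\sigma x)+x^2/2$ has slope at least $1$ beyond a fixed point. The following are therefore overwhelming:

- Every noise coordinate is at most $\log d$ in absolute value.
- Every proposal has level $\tilde O(\sqrt d)$ when drawn.
- No acceptance lowers a chain's level by more than $\log^2d$.

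We prove by induction that every state in use was drawn at most $H$ iterations earlier. Assume this up to the present iteration. Then the residual $(z_j-m_j)/\sigma_j$ of every state in use equals its noise up to $O(\Delta\log d)$. All gradient coordinates are $\tilde O(1)$, and one update changes a level by $\tilde O(\gamma'd)$.

**Step 1: acceptances are rare.** Divide time into blocks of $W$ iterations. Fix a block and a chain, and let $X_1,\dots,X_W$ be the levels of its proposals. Let $v\asymp\sqrt d$ be their standard deviation at the start of the block, and put $P_k=1-\Phi(X_k/v)$, with $\Phi$ the normal distribution function.

Within the block, the standard deviation changes by a factor $1+O(W\gamma')$. By the Berry-Esseen theorem, the conditional distribution function of $P_k$ is within $O(d^{-1/2})$ of the uniform one. Put $L=\lceil\log^4d\rceil$. It is then overwhelming that

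- $\min_{l<k}P_l\le\log^2d/(k-1)$ for every $k\ge2$;
- fewer than $L-1$ indices $k\ge2$ satisfy $P_k\le2\log^2d/(k-1)$.

The second claim is a Chernoff bound, since the conditional probabilities sum to $O(\log^3d)$.

After each test, the chain's level is at least that of the proposal. Parameter updates within the block change it by at most $1$ in total. So each of the first $L$ acceptances satisfies $X_k\ge\max_{l<k}X_l-L\log^2d-1$. For $k\ge2$ this gives

$$P_k\le\min_{l<k}P_l+\tilde O(d^{-1/2})\le2\log^2d/(k-1).$$

Hence the chain accepts fewer than $L$ times in the block.

Call $t>M$ *quiet* if no chain accepts during $(t-M,t]$. Every block has only $\tilde O(N)$ iterations that are not quiet.

**Step 2: the quiet updates.** At a quiet iteration, let $\xi_1,\dots,\xi_N$ be the noises of the states, and put

$$\hat g_j^m=\frac1N\sum_i\xi_{ij},\qquad\hat g_j^\theta=\frac1N\sum_i\xi_{ij}^2-1.$$

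These differ from $\sigma_jg_j^m$ and $g_j^\theta$ by $O(\Delta\log^2d)$. Quietness gives $\|g-g_t\|_t=\tilde O(d^{-2})$. By Lemma 1(ii), $u=\operatorname{sign}\hat g+O(1/d)$ whenever $|\hat g|\ge\Delta\log^3d$.

For independent normal noises, the opposite inequality has probability $\tilde O(\Delta\sqrt N)$. Moreover,

$$\mathbb E\operatorname{sign}\hat g^m_j=0,\qquad\mathbb E[\xi_{ij}\operatorname{sign}\hat g^m_j]=\sqrt{\tfrac2{\pi N}},\qquad\mathbb E\operatorname{sign}\hat g^\theta_j\le-\frac{c'}{\sqrt N}.$$

The last bound follows from (6) for large $N$. For the remaining $N$ it holds because the median of a gamma distribution is below its mean (Chen & Rubin, 1986).

Condition on $\mathcal F_{(t-H-1)_+}$. There are $d^{O(N)}$ deterministic choices of one later proposal per chain. For each choice, the coordinates are independent. Sub-Gaussian concentration and a union bound therefore apply to coordinate averages of the three variables above and of the exceptional indicators, with bounded coefficients fixed at the conditioning time. Overwhelmingly, all these averages are within $\tilde O(\sqrt{N/d})$ of their means.

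We use the coefficients $1$, $1/\sigma_j$, $\partial_mG(m_j,\theta_j)$ and $y_j=\log(R\sigma_j)\in[0,2\log R]$. They have moved by $O(\Delta)$ since the conditioning time. By (15), at each quiet iteration and for each chain $i$,

$$\big\langle(\xi_i/\sigma+\partial_mG)\,u^m\big\rangle\ge\frac1{2R\sqrt N},\qquad\langle y\,u^\theta\rangle\le-\frac{c'\langle y\rangle-o(1)}{\sqrt N}.\tag{16}$$

**Step 3: no state is held too long.** By Taylor expansion, one update changes the level of the state of chain $i$ by

$$-\gamma'd\,\big\langle(\xi_i/\sigma+\partial_mG)\,u^m\big\rangle+\tilde O\big(\gamma'd(\ell+\Delta+\gamma')\big).$$

Suppose a state was drawn $H$ iterations ago. Since $H\gg W$, Step 1, (15) and (16) show that its level has fallen by at least a constant times

$$\Delta d/\sqrt N\ge d^{2/3-\kappa/2}.$$

This exceeds $\sqrt d$ by a power of $d$. The next proposal therefore has a higher level and is accepted. This closes the induction.

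**Step 4: the scales.** Clipping gives

$$\langle y_t^2\rangle\le\langle y_{t-1}^2\rangle+2\gamma\langle y_{t-1}u_t^\theta\rangle+K^2\gamma^2.$$

Sum over a block, using Step 1, (16) and $\langle y\rangle\ge\langle y^2\rangle/(2\log R)$. Since $y$ moves by $o(1)$ within a block, for $t$ a multiple of $W$ we obtain

$$\langle y_{t+W}^2\rangle\le\langle y_t^2\rangle-\frac{c\,\gamma W}{\sqrt N}\big(\langle y_t^2\rangle-o(1)\big).$$

Iterating from $\langle y_0^2\rangle\le4(\log R)^2$ proves the bound at multiples of $W$. A final incomplete block changes it by $o(1)$. ∎
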